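# Learning Distances via Comparisons: The Price of Extra Dimensions in Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal embedding, a learner is told only which of two items is closer to a third, and must place all items in Euclidean space consistently with these answers. Existing recovery guarantees assume that the learner uses the true dimension $d$, although this dimension is rarely known. We determine how accurately triplet comparisons fix the distances among $n$ random points of a convex body in $\mathbb{R}^d$, $d\ge2$, when the learner embeds them in $\mathbb{R}^D$ for any $D\ge d$. For fixed $D$, the largest distortion of a consistent embedding is $n^{-2/k+o(1)}$. Here $k$ is the least positive integer such that the polynomials of degree at most $k+1$ on the sphere $S^{d-1}$ form a space of dimension greater than $D$. The case $D=d$ confirms the exponent suggested by Ellenberg and Jain, and this exponent persists exactly as long as $D<d(d+3)/2$. When $D$ grows with $n$, recovery remains guaranteed up to a threshold of order $(\log n/\log\log n)^{d-1}$ and fails beyond it.

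## 1 Introduction

People compare dissimilarities more reliably than they rate them. Suppose that a listener perceives four tones at positions $0$, $1$, $3$, and $7$ on a line, and correctly answers every question of the form "Is tone $i$ closer to tone $j$ or to tone $\ell$?" An analyst who is unsure whether one dimension is enough embeds the tones in the plane. Bending the segment $[0,7]$ into a semicircle preserves every answer, since longer arcs have longer chords. It also reduces the ratio of the largest distance to the smallest from $7$ to about $4.5$. Testing more tones in the same range does not help, because the semicircle preserves those answers too. For items on a line, therefore, one extra dimension ruins recovery. What happens when the items fill a region of dimension two or more?

The task of building a configuration from such answers is called *ordinal embedding*, or non-metric multidimensional scaling (Kruskal, 1964; Shepard, 1966). Its basic justification is a uniqueness theorem: as the items become dense in a region of $\mathbb{R}^d$, every consistent configuration in $\mathbb{R}^d$ approaches a scaled copy of the truth (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017).

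This theory has two gaps. First, the rate of convergence was left open by Arias-Castro (2017) and by Ellenberg and Jain (2019). For triplet comparisons among $n$ random points, their bounds are roughly $n^{-1/(2d)}$ from above and $n^{-2}$ from below. Second, the theory requires the learner to use exactly $d$ dimensions. Learners often use more, and semidefinite relaxations impose no bound on the dimension at all (Agarwal et al., 2007). We address both gaps by determining the rate for every fixed embedding dimension.

### 1.1 Our Results

We consider $n$ points in a convex body in $\mathbb{R}^d$, with $d\ge2$ fixed, and all embeddings into $\mathbb{R}^D$ that agree with their triplet comparisons. The results are expressed through

$$N_m:=\binom{m+d-1}{d-1}+\binom{m+d-2}{d-1},\qquad k:=\min\{m\ge1: D<N_{m+1}\}.$$

The number $N_m$ is the dimension of the space of polynomials of degree at most $m$ on $S^{d-1}$. Hence $k=\Theta(D^{1/(d-1)})$.

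In Section 3, we assume only that every point of the body is within distance $\alpha$ of an item. We show that every consistent embedding has distortion at most $Ck^C\alpha^{1/(480k)}$ (Theorem 3.3). We also construct curved embeddings that preserve all comparisons except very close ones (Lemma 3.4).

In Section 4, we turn to random points. Recovery is guaranteed when $D$ is below a small multiple of $(\log n/\log\log n)^{d-1}$, and it fails above a large multiple (Corollary 4.1). Our main result is that, for fixed $D$, the largest distortion is $n^{-2/k+o(1)}$ (Theorem 4.2). The first few cases are as follows.

| Distortion, up to $n^{o(1)}$ | $n^{-2}$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-1/2}$ |
|---|---|---|---|---|
| Range of $D$ for $d=2$ | 2–4 | 5–6 | 7–8 | 9–10 |
| Range of $D$ for $d=3$ | 3–8 | 9–15 | 16–24 | 25–35 |

### 1.2 Related Work

The closest papers are those of Arias-Castro (2017) and Ellenberg and Jain (2019), both of which take $D=d$. Arias-Castro proved an error bound of $O(\alpha)$ when all pairs of distances are compared, and remarked that his method gives $O(\sqrt\alpha)$ for triplets. Ellenberg and Jain determined the worst-case exponent on the line. For random points, they observed that very close comparisons are too sparse to prevent moves of size $n^{-2-\varepsilon}$, and their experiments suggested the rate $n^{-2}$. We use Arias-Castro's chains with growing gaps in Lemma 3.1, and we develop Ellenberg and Jain's sparsity observation in Lemma 4.4. To our knowledge, no recovery guarantee was known for $D>d$.

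Uniqueness has also been established for unfolding and for spherical embeddings (Arias-Castro et al., 2023; Coda and Arias-Castro, 2026). Jain et al. (2016) recovered distances from noisy comparisons under a known link function, where the response probabilities carry metric information that exact answers lack. Another line of work asks how many dimensions are needed to satisfy given comparisons, and what is lost with too few (Bilu and Linial, 2005; Arvanitakis et al., 2026). We ask what is lost with too many.

Several of our tools have classical roots. The semicircle is a screw line in the sense of von Neumann and Schoenberg (1941), and our curved embeddings truncate a radial kernel of Schoenberg (1938). The dimension count in Lemma 3.2 parallels the bound for spherical designs of Delsarte et al. (1977) and the analysis of flat kernels by Barthelmé and Usevich (2021). Lemma B.3 uses the link between translation-invariant spaces and exponential polynomials (Anselone and Korevaar, 1964). Passing from sparse random constraints to a continuous limit is in the spirit of Conlon and Gowers (2017).

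## 2 Preliminaries

Let $U\subset\mathbb{R}^d$ be a convex body, where $d\ge2$. After translating and scaling, we assume that $U$ contains the unit ball centered at the origin. Let $R$ be the diameter of $U$, let $\mu$ be the uniform distribution on $U$, and let $\sigma$ be the uniform distribution on $S^{d-1}$. Positive constants $c$ and $C$ may change from line to line, and depend only on $U$ unless stated otherwise.

**Ordinal embeddings.** For distinct points $x_1,\dots,x_n\in U$ and points $y_1,\dots,y_n\in\mathbb{R}^D$, where $D\ge d$, write $X_{ij}:=\|x_i-x_j\|^2$ and $Y_{ij}:=\|y_i-y_j\|^2$. The matrix $Y$ has rank at most $D+2$. We call $y$ an *ordinal embedding* of $x$ if

$$X_{ij}<X_{i\ell}\ \Longrightarrow\ Y_{ij}<Y_{i\ell}\qquad\text{for all }i,j,\ell\in[n].$$

In such a comparison, $i$ is the *center* and $j,\ell$ are the *endpoints*.

**Distortion.** Since comparisons carry no scale, we define

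$$\operatorname{dis}(y):=\inf_{\lambda>0}\max_{i,j}|\lambda Y_{ij}-X_{ij}|,\qquad \Delta_D(x):=\sup_y\operatorname{dis}(y),$$

where the supremum is over ordinal embeddings in $\mathbb{R}^D$. The *stretch* of a pair is $\|y_i-y_j\|/\|x_i-x_j\|$. Our lower bounds use the following immediate fact: if two pairs have true distance at least $1/4$ and their stretches differ by a factor of at least $1+\gamma$, where $\gamma\le1$, then $\operatorname{dis}(y)\ge c\gamma$.

For $D=d$ and dense configurations, small distortion is equivalent, up to constants, to the largest displacement after alignment, which is the error used in earlier work. Indeed, one can align $d+1$ points that form a well-shaped simplex. Every other point then solves a well-conditioned linear system in differences of squared distances.

**Configurations.** We call $x$ *$\alpha$-dense* if every point of $U$ is within distance $\alpha$ of some $x_i$. A *random configuration* consists of independent draws from $\mu$. With high probability, meaning with probability tending to one, it is $n^{-1/(2d)}$-dense.

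## 3 Dense Configurations

### 3.1 What Triplet Comparisons Reveal

Scale an ordinal embedding $y$ to have diameter $1$. For $z\in U$, let $F(z):=y_i$, where $x_i$ is the item nearest to $z$, with ties broken by index. Put

$$\rho(z,w):=\|F(z)-F(w)\|,\qquad \psi(t):=\rho(0,te_1)\quad\text{for }t\in[0,1].$$

Our first lemma says that embedded distance is nearly a function of true distance.

**Lemma 3.1.** *Let $x$ be $\alpha$-dense, where $\alpha\le1$. For all $z,w\in U$:*

*(a) $\rho(z,w)^2\le CD(\|z-w\|+\sqrt\alpha)$;*

*(b) if $\|z-w\|\le1$, then $|\rho(z,w)-\psi(\|z-w\|)|\le C\sqrt D\,\alpha^{1/12}$.*

### 3.2 Curvature Requires Many Dimensions

Consider a smooth map whose distances depend only on the original distances. Its derivatives indexed by orthogonal spherical harmonics are orthogonal vectors. In $\mathbb{R}^D$, one of these derivatives of order at most $k+1$ must therefore vanish. The next lemma makes this argument quantitative and converts it into a bound on the second derivative.

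**Lemma 3.2.** *Let $J\ge k+2$ and $\delta>0$. Let $G$ be a smooth map into $\mathbb{R}^D$ and $\Psi$ a smooth radial function, both defined near $0\in\mathbb{R}^d$. Suppose that*

$$\big|\partial_z^a\partial_w^b\big(\langle G(z),G(w)\rangle-\Psi(z-w)\big)\big|\le\delta\quad\text{at }z=w=0$$

*for all multi-indices with $1\le|a|,|b|\le J$. Set $\delta':=C^k\delta$ for a sufficiently large $C$, and $b_j:=\max\{\|\partial_1^jG(0)\|^2,\delta'\}$. Then:*

*(a) $b_j\le(1+1/k)\sqrt{b_{j-1}b_{j+1}}$ for $2\le j<J$;*

*(b) if $b_1>\delta'$, then $b_2\le e\,b_1^{1-1/k}(\delta')^{1/k}$.*

Applying this lemma to a smoothed version of $F$ gives a guarantee for all $D$ at once.

**Theorem 3.3.** *If $x$ is $\alpha$-dense, where $\alpha\le1$, then $\Delta_D(x)\le Ck^C\alpha^{1/(480k)}$ for every $D\ge d$.*

### 3.3 Curved Embeddings

Conversely, $N_m$ dimensions suffice to bend $\mathbb{R}^d$ with curvature of order $\kappa$. The resulting distortion has order $\kappa^2$, while comparisons are disturbed only at order $\kappa^{2m}$.

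**Lemma 3.4.** *Let $m\ge2$ and $0<\kappa\le1/(2R)$, and put $\tau:=3d(\kappa R)^{2m}/(m!)^2$. There are a map $H$ into $\mathbb{R}^{N_m}$ and a strictly increasing function $g$ on $[0,2R]$ with the following properties.*

*(a) If $\|z\|,\|w\|\le R$, then $\|H(z)-H(w)\|=g(t')$ for some $t'\ge0$ with $(1-\tau)\|z-w\|\le t'\le\|z-w\|$.*

*(b) If $0<s\le0.6$ and $0.8\le t\le2R$, then $g(s)/s\ge(1+c\kappa^2)\,g(t)/t$.*

In particular, $H$ preserves the order of any two distances that differ by more than $2R\tau$.

## 4 Random Configurations

### 4.1 The Threshold for Recovery

Theorem 3.3 and Lemma 3.4 locate, up to a constant factor, the dimension at which recovery breaks down.

**Corollary 4.1.** *Let $x$ be random, and let $D_n^*:=(\log n/\log\log n)^{d-1}$. If $d\le D\le cD_n^*$, then $\Delta_D(x)\to0$ in probability. If $D\ge CD_n^*$, then with high probability some embedding in $\mathbb{R}^D$ preserves the order of all $\binom n2$ distances and has distortion at least $c$.*

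The threshold thus has the same order whether the learner sees triplets or the complete ranking of distances.

### 4.2 The Exact Rate

**Theorem 4.2.** *Fix $D\ge d\ge2$ and $\varepsilon>0$. With high probability, a random configuration satisfies*

$$n^{-2/k-\varepsilon}\le\Delta_D(x)\le n^{-2/k+\varepsilon}.$$

The exponent has two sources. Each item takes part in about $n^2$ comparisons, so the comparisons have resolution $n^{-2}$. An embedding can then bend until $\kappa^{2k}$ reaches this resolution, at which point its distortion is $\kappa^2=n^{-2/k}$.

For the upper bound, we sharpen Lemma 3.1 to the full resolution and then apply Lemma 3.2.

**Proposition 4.3.** *Fix $D\ge d$ and $\varepsilon>0$. With high probability, every ordinal embedding in $\mathbb{R}^D$ of a random configuration can be scaled so that*

$$\max_{i,j}|Y_{ij}-\phi(X_{ij})|\le n^{-2+\varepsilon}$$

*for some polynomial $\phi$ of degree at most $D+1$ with $1/2\le\phi'(0)\le2$.*

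For the lower bound, the obstacle is that the closest comparison has a gap of about $n^{-3}$, well below the resolution. We first move the points slightly to widen all such gaps, and only then bend the configuration.

**Lemma 4.4.** *Fix $\varepsilon>0$ and let $\theta:=n^{-2-\varepsilon}$. There is $c_\varepsilon>0$ such that, with high probability, a random configuration has an ordinal embedding $x'$ in $\mathbb{R}^d$ with $\max_i\|x_i'-x_i\|\le\theta$ and*

$$\big|\|x'_i-x'_j\|-\|x'_i-x'_\ell\|\big|\ge c_\varepsilon\theta\qquad\text{for all }i\text{ and all }j\ne\ell.$$

## 5 Conclusion

For data of dimension at least two, ordinal embedding tolerates a considerable overestimate of the dimension. The exponent is unchanged for $D<d(d+3)/2$, then decreases in explicit steps, and recovery fails once $D$ reaches order $(\log n/\log\log n)^{d-1}$. Methods that allow more dimensions than this need something besides the comparisons, such as regularization, to guarantee correct distances.

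We have not determined the leading constant of the threshold, the subpolynomial factors in Theorem 4.2, or the best constant in the exponent of Theorem 3.3. For complete rankings we expect the rate $n^{-3/k+o(1)}$, but we have not proved it. Our results concern exact answers, and they do not address how to compute an embedding.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1

**Part (a).** Fix $i\ne j$ and put $h:=\|x_i-x_j\|$. There is a unit vector $v$ such that $x_i+tv\in U$ for all $t\in[0,1]$. Let $t_s:=\sum_{r=1}^s(h+8\alpha r)$, and let $m\ge0$ be the largest index with $t_m\le1$. Set $p_0:=x_i$, and for $1\le s\le m$ choose an item $p_s$ within $\alpha$ of $x_i+t_sv$.

The distance $\|p_s-p_{s'}\|$ is within $2\alpha$ of $|t_s-t_{s'}|$. Hence the consecutive distances exceed $h$ and increase strictly. Also, for fixed $s$, the distance $\|p_s-p_{s'}\|$ increases strictly as $s'$ moves away from $s$ in either direction.

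Put $u_s:=F(p_s)-F(p_{s-1})$ and $Q_{s,s'}:=\rho(p_s,p_{s'})^2$. The comparisons give $\|u_s\|^2\ge Y_{ij}$. They also show that each row of $Q$ is monotone on both sides of the diagonal, so it has total variation at most $2$. Since

$$2\langle u_s,u_{s'}\rangle=(Q_{s-1,s'}-Q_{s-1,s'-1})-(Q_{s,s'}-Q_{s,s'-1}),$$

the Gram matrix of the $u_s$ has absolute row sums, and hence eigenvalues, at most $2$. Its rank is at most $D$, so taking the trace gives $mY_{ij}\le2D$. As $Y_{ij}\le1$, we get $(m+1)Y_{ij}\le3D$.

Maximality of $m$ implies $m+1\ge\min\{1/(2h),1/(4\sqrt\alpha)\}$. Thus $Y_{ij}\le12D(h+\sqrt\alpha)$. Applying this to the items nearest to $z$ and $w$ proves (a).

**Part (b).** We first claim that

$$\|z-w\|=\|z-w'\|\ \Longrightarrow\ |\rho(z,w)-\rho(z,w')|\le C\sqrt D\,\alpha^{1/4}.\tag{1}$$

If the common distance is at most $5\alpha$, this follows from (a). Otherwise, move $w$ toward $z$ by $5\alpha$ to obtain $w''$. The comparison among the items nearest to $z,w'',w'$ gives $\rho(z,w'')\le\rho(z,w')$, and (a) bounds $\rho(w,w'')$. Exchanging $w$ and $w'$ completes the proof of (1).

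Let $t:=\|z-w\|\le1$. If $t\le\alpha^{1/6}$, part (a) bounds both $\rho(z,w)$ and $\psi(t)$ by $C\sqrt D\alpha^{1/12}$. Otherwise, we extend the link from $z$ to $w$ to a path in $U$ whose links all have length $t$. Walk from $w$ toward the origin until reaching a point $p$ with $\|p\|\le t$. Since $d\ge2$, some point $p'$ is at distance $t$ from both $p$ and the origin. Continue through $p'$, $0$, and $te_1$. The path has at most $R/t+4$ links, and applying (1) to consecutive links proves (b). ∎

### A.2 Proof of Lemma 3.2

For a homogeneous polynomial $p$ of degree between $1$ and $J$, let $v_p:=p(\partial)G(0)$, and let $|p|$ be the sum of the absolute values of its coefficients. By assumption,

$$\big|\langle v_p,v_q\rangle-(-1)^{\deg q}(pq)(\partial)\Psi(0)\big|\le\delta|p||q|.\tag{2}$$

**Part (a).** Write $a_j:=\|\partial_1^jG(0)\|^2$. Apply (2) to the pairs $(\xi_1^j,\xi_1^j)$ and $(\xi_1^{j-1},\xi_1^{j+1})$, which have the same product. Cauchy–Schwarz then gives $a_j\le\sqrt{a_{j-1}a_{j+1}}+2\delta$. Since $2\delta\le\delta'/k$ and every $b_j\ge\delta'$, part (a) follows.

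**Some derivative is small.** The functional $P\mapsto P(\partial)\Psi(0)$ is invariant under orthogonal transformations. Averaging over them shows that it vanishes on homogeneous polynomials of odd degree. In degree $2j$, it equals $(-1)^jm_j\int P\,d\sigma$ for some number $m_j$.

Take orthonormal bases in $L^2(\sigma)$ of the homogeneous harmonic polynomials of degrees $1,\dots,k+1$, and add the polynomial $\|\xi\|^2$. These $N_{k+1}$ polynomials are orthonormal in $L^2(\sigma)$ and have degrees between $1$ and $k+1$. Each satisfies $|p|\le C_0^k$ for a constant $C_0$. Indeed, homogeneity bounds its $L^2$ norm on $[-1,1]^d$ exponentially in $k$, and we can expand it in products of Legendre polynomials, whose coefficients are also at most exponential in $k$.

By (2), the Gram matrix of the corresponding vectors $v_p$ has off-diagonal entries of absolute value at most $C_0^{2k}\delta$, and diagonal entries at least $m_{\deg p}-C_0^{2k}\delta$. It is singular because $N_{k+1}>D$, so it is not strictly diagonally dominant. Hence $m_j\le N_{k+1}C_0^{2k}\delta$ for some $j\le k+1$. Now (2) gives $a_j\le\max\{m_j,0\}+\delta\le\delta'$. Thus $b_j=\delta'$ for this $j$.

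**Part (b).** If $b_1>\delta'$, this index satisfies $2\le j\le k+1$. By (a), the sequence

$$s\mapsto\log b_s+(s-1)^2\log(1+1/k)\tag{3}$$

is convex on $\{1,\dots,J\}$. Interpolating between $s=1$ and $s=j$ gives

$$b_2\le(1+1/k)^{j-1}\,b_1(\delta'/b_1)^{1/(j-1)}\le e\,b_1(\delta'/b_1)^{1/k}.\qquad∎$$

### A.3 Proof of Theorem 3.3

In this proof, $\lesssim$ hides factors of the form $Ck^C$. In particular, $D\lesssim1$. Put $\beta:=\alpha^{1/(240k)}$ and $s:=\beta^2/8$. We must show that $\operatorname{dis}(y)\lesssim\sqrt\beta$. Distortion is always at most $R^2$, so we may assume that every error term below that is $\lesssim\sqrt\beta$ is smaller than a suitable constant. Translate $y$ so that $\|F\|\le1$.

**Smoothing.** Let $\chi$ be the probability density proportional to $\exp(-1/(1-\|u\|^2))$ on the unit ball. We use the standard estimate $\|\partial^a\chi\|_{L^1}\le(C|a|)^{2|a|}$. Let $F_s(z):=\int F(z+su)\chi(u)\,du$. Fix $z_0$ with $\|z_0\|\le1/4$, and set

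$$G(z):=F_s(z_0+sz),\qquad\Psi:=-\tfrac12\psi(s\|\cdot\|)^2*\chi*\chi .$$

We have $2\langle F(z),F(w)\rangle=\|F(z)\|^2+\|F(w)\|^2-\rho(z,w)^2$, and mixed derivatives remove the terms that depend on only one variable. By Lemma 3.1(b), Lemma 3.2 therefore applies with $J=k+2$ and $\delta=(Ck)^{4k+8}\sqrt D\,\alpha^{1/12}$.

The first three derivatives of $G$ are bounded by $C$. We claim that $\|\partial_1^2G(0)\|^2\le C(\delta')^{1/(2k)}$. This is immediate if $\delta'\ge1$. Otherwise, it follows from Lemma 3.2(b) when $b_1>\delta'$, and from Lemma 3.2(a) with $j=2$ when $b_1=\delta'$. Consequently,

$$\|\partial_1^2F_s(z_0)\|\lesssim s^{-2}\alpha^{1/(48k)}\lesssim\beta.$$

Lemma 3.1(a) gives $\|F(z_0)-F_s(z_0)\|\lesssim\beta$ as well. Taylor's theorem along the first axis now shows that, with $\lambda:=\|\partial_1F_s(0)\|$, we have $|\psi(t)-\lambda t|\lesssim\beta$ for $t\le1/4$. In particular, $\lambda\le8$. By Lemma 3.1(b),

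$$\big|\rho(z,w)-\lambda\|z-w\|\big|\lesssim\beta\qquad\text{whenever }z,w\in U\text{ and }\|z-w\|\le1/4.\tag{4}$$

**Long distances.** Split any segment $[z,w]\subset U$ into $\lceil8R\rceil$ equal parts, and let $u,u'$ be the increments of $F$ on two consecutive parts. By (4),

$$\|u-u'\|^2=2\|u\|^2+2\|u'\|^2-\|u+u'\|^2\lesssim\beta.$$

Summing the increments gives $|\rho(z,w)-\lambda\|z-w\||\lesssim\sqrt\beta$. Since $y$ has diameter $1$, this forces $\lambda\ge1/(2R)$. Dividing by $\lambda$ and squaring proves the theorem. ∎

### A.4 Proof of Lemma 3.4

Define $f_z\in L^2(\sigma)$ by

$$f_z(\xi):=\frac{\sqrt d}{\kappa}\big(\cos(\kappa\langle z,\xi\rangle)+\sin(\kappa\langle z,\xi\rangle)\big).$$

Odd functions integrate to zero, so $\|f_z-f_w\|=g(\|z-w\|)$, where

$$g(t)^2:=\frac{2d}{\kappa^2}\int(1-\cos(\kappa t\xi_1))\,d\sigma=t^2d\int\xi_1^2\operatorname{sinc}^2(\kappa t\xi_1/2)\,d\sigma$$

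and $\operatorname{sinc}u:=(\sin u)/u$. For $0\le u\le u'\le1/2$, we have $\operatorname{sinc}^2u-\operatorname{sinc}^2u'\ge c(u'^2-u^2)$, which gives (b). On $[0,2R]$, the derivative of $g(t)^2$ with respect to $t^2$ is

$$d\int\xi_1^2\operatorname{sinc}(\kappa t\xi_1)\,d\sigma\ge\sin1>2/3.$$

Let $H(z)$ be the orthogonal projection of $f_z$ onto the polynomials of degree at most $m$ on the sphere, which form a space of dimension $N_m$. Suppose that $\|z\|\le R$. By Taylor's theorem, the derivative of $z\mapsto f_z$ in any unit direction is within $\sqrt{2d}(\kappa R)^m/m!$ of this space. Hence $z\mapsto f_z-H(z)$ is Lipschitz with this constant.

With $t:=\|z-w\|$, Pythagoras' theorem gives

$$0\le g(t)^2-\|H(z)-H(w)\|^2\le\tfrac23\tau t^2.$$

Thus $\|H(z)-H(w)\|=g(t')$ for some $t'\in[0,t]$ with $t^2-t'^2\le\tau t^2$, which implies (a). ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Corollary 4.1

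Taking $\alpha=n^{-1/(2d)}$ in Theorem 3.3 gives, with high probability,

$$\Delta_D(x)\le C\exp\Big(C\log k-\frac{\log n}{960\,dk}\Big).$$

Since $k\le CD^{1/(d-1)}$, this tends to zero when $D\le cD_n^*$ and $c$ is small enough.

For the second claim, note that the distance from a random point to any fixed point has bounded density. By a union bound, with high probability all distances, and all differences between the distances of distinct pairs, exceed $n^{-5}$ in absolute value. Apply Lemma 3.4 with $\kappa=1/(2R)$ and $m=\lceil3\log n/\log\log n\rceil$. Then $N_m\le CD_n^*$ and $\tau\le n^{-6+o(1)}$, so the points $H(x_i)$ preserve the complete ranking. By Lemma 3.4(b), pairs at distances close to $1/2$ and $1$ have stretches that differ by a factor of at least $1+c$. ∎

### B.2 Proof of Proposition 4.3

From now on, constants may also depend on $D$ and $\varepsilon$. Fix $\varepsilon\in(0,1/2]$, put $\delta:=n^{-2+\varepsilon}$, and let $x_1,x_2,\dots$ be an infinite random sequence. A triple $(i,j,\ell)$ of distinct indices in $[n]$ is a *near tie* if

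$$0<X_{i\ell}-X_{ij}<\delta.$$

The plan is to subtract the best polynomial in $X$ from $Y$ and rescale the remainder. If the remainder is much larger than $\delta$, near ties force it to approach another polynomial in $X$, first on average and then uniformly. This contradicts the choice of the first polynomial. We need three lemmas.

For a measurable $f:U\to[0,1]$, let $p_z^f$ be the density of the image of the measure $f\mu$ under $w\mapsto\|z-w\|^2$. In the coordinates $w=z+\sqrt t\,\xi$, we have $d\mu\le C\,dt\,d\sigma(\xi)$ because $d\ge2$. Hence $p_z^f\le C$. For $A\subseteq[n]$, let $\mu_A$ put mass $1/n$ at each $x_i$ with $i\in A$.

**Lemma B.1.** *Every infinite set of positive integers has an infinite subset $\mathcal N$ for which the following holds almost surely. Suppose that $A_1,A_2,A_3\subseteq[n]$ are given along a subsequence of $\mathcal N$, that $\mu_{A_s}\to f_s\mu$ weakly for $s=1,2,3$, and that*

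$$\int f_1T\,d\mu>0,\qquad\text{where }T(z):=\int p_z^{f_2}(t)\,p_z^{f_3}(t)\,dt.$$

*Then $A_1\times A_2\times A_3$ contains a near tie for all large $n$ in this subsequence.*

*Proof.* For $\omega=(w,w')\in U^2$, define the slab

$$Z_\omega:=\{z\in U:0<\|z-w'\|^2-\|z-w\|^2<\delta\},$$

and let $K_\delta(\omega,\tilde\omega):=\delta^{-2}\mu(Z_\omega\cap Z_{\tilde\omega})$.

**The kernel converges.** We show that $K_\delta$ has a limit $K$ in $L^1(\mu^4)$ as $\delta\to0$. The two affine functions that define the slabs have gradients $v=2(w-w')$ and $\tilde v=2(\tilde w-\tilde w')$. Let $|v\wedge\tilde v|$ be the area that they span. If it is positive, the joint density of these functions under $z\sim\mu$ is at most $C/|v\wedge\tilde v|$. This density is continuous away from the boundary of its convex support. For almost every $(\omega,\tilde\omega)$, the origin is not on this boundary, as one sees by translating all four points together. Thus $K_\delta$ converges almost everywhere, and boundedly on $\{|v\wedge\tilde v|>\gamma\}$ for each $\gamma>0$.

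On the remaining set, polar coordinates about $z$ give

$$\limsup_{\delta\to0}\int_{|v\wedge\tilde v|\le\gamma}K_\delta\,d\mu^4\le C\Pr\big[|V\wedge\tilde V|\le\gamma\big].$$

Here $V$ and $\tilde V$ are independent copies of $2\sqrt t(\xi-\xi')$, where $t$ is uniform on $[0,R^2]$ and $\xi,\xi'\sim\sigma$ are independent. The right side tends to zero with $\gamma$. Together with Fatou's lemma, this proves convergence in $L^1$. We set $K:=0$ on the null set where two of the four points coincide.

**Two almost sure properties.** Let $\Lambda_n$ be the sum of $\mu^2$ and the measure with mass $n^{-2}$ at each $(x_j,x_\ell)$, $j\ne\ell$. Then

$$\mathbb E\int|K_\delta-K|\,d\Lambda_n^2\le4\|K_\delta-K\|_{L^1}+\frac Cn+\frac{C}{n^2\delta}\to0.$$

The last two terms come from pairs that share one index and two indices, for which $\mathbb EK_\delta$ is at most $C$ and $C/\delta$, respectively. Choose $\mathcal N$ so that the integral tends to zero almost surely along $\mathcal N$.

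By the strong law for U-statistics, averages of an integrable function over tuples of distinct sample points converge almost surely to its mean. Applying this to a countable dense family of continuous functions, we find that almost surely, for every continuous $K'$,

$$\limsup_{n\in\mathcal N}\int|K_\delta-K'|\,d\Lambda_n^2\le4\|K-K'\|_{L^1}.\tag{5}$$

Next, let $W$ be a finite union of rational boxes. For disjoint $A,A_2,A_3\subseteq[n]$, let $Z$ be the union of the slabs $Z_{(x_j,x_\ell)}$ over $j\in A_2$ and $\ell\in A_3$. Conditioning on the points indexed by $A_2\cup A_3$ shows that the event

$$x_i\in W\setminus Z\ \text{ for all }i\in A,\qquad\text{and}\qquad\mu(W\setminus Z)^{|A|}\le e^{-2n}\tag{6}$$

has probability at most $e^{-2n}$. There are $4^n$ choices of the three sets. By the Borel–Cantelli lemma, almost surely, for every $W$ and all sufficiently large $n$, no choice satisfies (6).

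**Finding a near tie.** Fix a realization with both properties. We may assume that $A_1,A_2,A_3$ are disjoint. Indeed, color the indices randomly with three colors and keep color $s$ in $A_s$. By Hoeffding's inequality, this almost surely replaces each limit $f_s$ by $f_s/3$.

Let $\nu_n:=\mu_{A_2}\otimes\mu_{A_3}$ and $\nu:=f_2\mu\otimes f_3\mu$. Define

$$S_n(z):=\delta^{-1}\nu_n\{\omega:z\in Z_\omega\},\qquad T_n(z):=\delta^{-1}\nu\{\omega:z\in Z_\omega\}.$$

Continuity of translations in $L^1$ gives $T_n\to T$ pointwise and boundedly. Moreover,

$$\|S_n-T_n\|_{L^2(\mu)}^2=\int K_\delta\,d(\nu_n-\nu)^{\otimes2}.$$

With a continuous $K'$ in place of $K_\delta$, the right side tends to zero by weak convergence. Since $|\nu_n-\nu|\le\Lambda_n$, (5) makes the error of this replacement arbitrarily small. Hence $S_n\to T$ in $L^2(\mu)$.

Put $\Omega:=\{T>0\}$ and $m:=\int_\Omega f_1\,d\mu>0$. Since $S_n$ vanishes outside $Z$, we have $\mu(\Omega\setminus Z)\to0$. Choose $\gamma\in(0,m/4]$ with $(2\gamma)^{m/2}\le e^{-2}$, and choose $W$ with $\mu(W\triangle\Omega)<\gamma$. For large $n$, the set $A:=\{i\in A_1:x_i\in W\}$ has size at least $mn/2$, and $\mu(W\setminus Z)\le2\gamma$. As (6) fails, some $i\in A$ has $x_i\in Z$, which gives a near tie. ∎

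Lemma B.1 controls all but $o(n)$ items. The next lemma reaches the rest. For each $j$, let $w_j$ be whichever of $\pm e_1/2$ is farther from $x_j$, and let $B_j$ be the ball of radius $1/200$ about $(x_j+w_j)/2$. By convexity, the concentric ball of radius $1/4$ lies in $U$.

Fix $r\in(0,1/200]$. We call $j$ *supported outside* $S\subseteq[n]$ if, for every ball of radius $r$ centered in $B_j$, there are near ties $(i,j,\ell)$ and $(i',\ell',j)$ with $x_i,x_{i'}$ in that ball and $i,i',\ell,\ell'\notin S$.

**Lemma B.2.** *There is $c_r>0$ such that, with high probability, for every $S\subseteq[n]$ with $|S|\le c_rn$, at most $n^{-\varepsilon/2}|S|$ indices are not supported outside $S$.*

*Proof.* Constants in this proof may depend on $r$. Split $[n]$ into nearly equal parts $I_1,I_2,I_3$. We treat $j\in I_2$, as the other two parts are symmetric. Call $(i,j,\ell)\in I_1\times I_2\times I_3$ an *edge* if $|X_{ij}-X_{i\ell}|<\delta$ and $\|x_j-x_\ell\|\ge1/4$. Given any two of the three points, the third completes an edge with probability at most $C\delta$.

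**Every index lies in many edges.** Condition on $x_j$. A *type* consists of a sign for $X_{i\ell}-X_{ij}$ and a ball of radius $r/2$, centered in a fixed finite $(r/2)$-net of $B_j$, that must contain $x_i$.

For $x_i$ in such a ball, the sphere about $x_i$ through $x_j$ has radius at least $1/5$ and passes within $1/50$ of $w_j$. The ball of radius $1/4$ about $w_j$ lies in $U$ and is at distance at least $1/4$ from $x_j$. Therefore a pair $(i,\ell)$ forms an edge of a given type with probability at least $c\delta$.

Split $I_1$ and $I_3$ into $m:=\lceil n^{\varepsilon/4}\rceil$ blocks each, of size $b=\Theta(n/m)$. For one pair of blocks, the number of edges of the given type has mean $\Theta(b^2\delta)=\Theta(n^{\varepsilon/2})$ and variance $O(b^2\delta+b^3\delta^2)$. By Chebyshev's inequality, it is at least half its mean with probability $1-o(1)$.

The $m^2$ pairs of blocks split into $m$ perfect matchings, and the counts within a matching are independent. Hence, with probability at least $1-me^{-cm}$, half of the pairs in every matching reach half their mean. A union bound shows that, with high probability, every $j$ lies in at least $cn^\varepsilon$ edges of every type.

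**Edges are spread out.** With high probability, every pair of indices lies in at most four edges, since $n^2(Cn\delta)^5\to0$. Condition on the points indexed by $I_1\cup I_2$. For $\ell\in I_3$, let $M_\ell$ be the $I_1\times I_2$ indicator matrix of the edges that contain $\ell$, replaced by zero if a row or column sum exceeds four.

These matrices are independent, have operator norm at most four, and have entries with mean at most $C\delta$. The nonnegative symmetric matrices $\mathbb EM_\ell M_\ell^\top$ and $\mathbb EM_\ell^\top M_\ell$ have row sums, and hence norms, at most $Cn\delta$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Q_\ell$ be independent, centered $n_1\times n_2$ matrices of norm at most $L_0$, and suppose that $\sum\mathbb EQ_\ell Q_\ell^\top$ and $\sum\mathbb EQ_\ell^\top Q_\ell$ have norm at most $v$. Then

$$\Pr\Big[\Big\|\sum Q_\ell\Big\|\ge t\Big]\le(n_1+n_2)\exp\Big(-\frac{t^2}{2v+2L_0t/3}\Big).$$

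In our case, this gives $\|\sum(M_\ell-\mathbb EM_\ell)\|\le C\sqrt{n^\varepsilon\log n}$ with high probability. The same argument applies with $I_1$ and $I_3$ exchanged. So, for all $S\subseteq[n]$ and $S'\subseteq I_2$, the number of edges with $j\in S'$ and $\{i,\ell\}\cap S\ne\varnothing$ is at most

$$Cn\delta|S||S'|+C\sqrt{n^\varepsilon|S||S'|\log n}.$$

Let $S'$ consist of the indices in $I_2$ that are not supported outside $S$. For each of them, all edges of some type meet $S$, so the count is at least $cn^\varepsilon|S'|$. If $|S|\le c_rn$ with $c_r$ small, the first term can be absorbed. This yields $|S'|\le Cn^{-\varepsilon}|S|\log n$, and summing over the three parts proves the lemma. ∎

**Lemma B.3.** *Let $\bar e$ be a bounded, measurable, symmetric kernel of finite rank on $U\times U$. Suppose that, for almost every $z$, the function $w\mapsto\bar e(z,w)$ agrees almost everywhere with a function of $\|z-w\|$. Then $\bar e(z,w)=q(\|z-w\|^2)$ almost everywhere, for some polynomial $q$.*

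*Proof.* We work with distributions on the interior of $U\times U$ and write $h:=w-z$. For every skew-symmetric matrix $A$, the vector field $V_A:=\langle Ah,\nabla_w\rangle$ annihilates $\bar e$. By symmetry, so does $\langle Ah,\nabla_z\rangle$. Hence $\bar e$ is also annihilated by

$$W_A:=\langle Ah,\nabla_z+\nabla_w\rangle\qquad\text{and}\qquad[V_A,W_A]=\langle A^2h,\nabla_z+\nabla_w\rangle.$$

For $h\ne0$, the vectors $Ah$ and $A^2h$ span $\mathbb{R}^d$ as $A$ varies. Thus $(\nabla_z+\nabla_w)\bar e=0$ off the diagonal. The set $\{z:z,z+h\in U\}$ is convex for each $h$, so $\bar e(z,w)=\Psi(w-z)$ almost everywhere for some bounded $\Psi$.

Let $\mathcal W$ be the range of the integral operator with kernel $\bar e$. It is finite-dimensional and consists of the functions $\Psi*f$, with $f$ smooth and compactly supported in the interior of $U$. It is therefore closed under partial derivatives. A basis $u$ of $\mathcal W$ satisfies $\partial_su=M_su$ for commuting matrices $M_s$, so $u(w)=\exp(\sum_sw_sM_s)u(0)$.

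Since $\bar e\in\mathcal W\otimes\mathcal W$, both $\bar e$ and $\Psi$ extend analytically to the whole space. The extension of $\Psi$ is radial, and $\mathcal W$ is the span of its translates. Hence $\mathcal W$ is invariant under rotations. The joint eigenvalues of $\partial_1,\dots,\partial_d$ on its complexification then form a finite rotation-invariant subset of $\mathbb C^d$. As $d\ge2$, this subset contains no nonzero vector. The derivatives are thus nilpotent on $\mathcal W$, so $\Psi$ is a radial polynomial, that is, a polynomial in $\|h\|^2$. ∎

*Proof of Proposition 4.3.* Put $L:=D+1$. Any infinite set of integers has a subsequence along which, almost surely, Lemma B.1 holds, Lemma B.2 holds for all large $n$, and $\mu_{[n]}\to\mu$. Here $r$ is a small constant depending only on $L$ and $d$, chosen in Step 4. Fix such a subsequence and realization.

By Theorem 3.3, we can scale all ordinal embeddings so that $\max_{i,j}|Y_{ij}-X_{ij}|=o(1)$ uniformly. Let $\phi$ minimize

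$$\eta:=\max_{i,j}|Y_{ij}-\phi(X_{ij})|$$

over polynomials of degree at most $L$. The values $X_{ij}$ become dense in $[0,1]$, so the coefficients of $\phi(t)-t$ tend to zero.

We will show that $\eta=O(\delta)$ uniformly over embeddings. This suffices: every subsequence then has a further subsequence along which the probability of the bound $\eta\le n^{-2+2\varepsilon}$ tends to one, and $\varepsilon$ is arbitrary.

Suppose instead that $\eta/\delta\to\infty$ along some sequence of embeddings. Let $E:=(Y-\phi(X))/\eta$, where polynomials act entrywise. This symmetric matrix has entries in $[-1,1]$ and rank bounded independently of $n$. Since $y$ is an ordinal embedding,

$$E_{ij}\le E_{i\ell}+o(1)\qquad\text{uniformly over near ties }(i,j,\ell).\tag{7}$$

**Step 1: The limit is a polynomial.** Among the rows of $E$, choose a basis of the row space that has maximum volume. By Cramer's rule, row $i$ has a coefficient vector $a_i$ with entries in $[-1,1]$. By symmetry, $E_{ij}=a_i^\top Ma_j$, where $M$ is the corresponding principal submatrix.

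Pass to a subsequence along which the rank is constant, $M\to M_\infty$, and the empirical law of $(x_i,a_i)$ converges to a law $\pi$. The first marginal of $\pi$ is $\mu$. Put $e(a,a'):=a^\top M_\infty a'$.

Draw $(z,a)$ and $(w,a')$ independently from $\pi$. Let $(w',a'')$ be a conditionally independent copy of $(w,a')$ given $(z,a,\|z-w\|)$. Take open boxes $O_1,O_2,O_3$, with boundaries that are null for the second marginal of $\pi$, on whose product $e(a,a')-e(a,a'')$ is bounded below by a positive constant.

The sets $A_s:=\{i:a_i\in O_s\}$ have limiting densities $f_s(z)=\pi(a\in O_s\mid z)$. By (7), their product contains no near tie for large $n$. Lemma B.1 therefore implies

$$\Pr[a\in O_1,a'\in O_2,a''\in O_3]=\int f_1(z)\int\frac{p_z^{f_2}(t)\,p_z^{f_3}(t)}{p_z^1(t)}\,dt\,d\mu(z)=0,$$

with the convention $0/0=0$. Countably many such products cover the event $e(a,a')>e(a,a'')$, so this event has probability zero. The two values are conditionally independent and identically distributed. It follows that $e(a,a')$ is almost surely a function of $(z,a,\|z-w\|)$.

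Let $\bar a(z):=\mathbb E[a\mid z]$. Taking conditional expectations given $(z,a,w)$ shows that $e(a,a')=e(a,\bar a(w))$ almost surely. The same holds in the first argument by symmetry. Hence $e(a,a')=e(\bar a(z),\bar a(w))$ almost surely, and this kernel satisfies the assumptions of Lemma B.3. So there is a polynomial $q$ with $e(a,a')=q(\|z-w\|^2)$ almost surely. By continuity, this identity holds on all of $\operatorname{supp}\pi\times\operatorname{supp}\pi$.

Put $E':=E-q(X)$. All but $o(n)$ of the pairs $(x_i,a_i)$ lie within $o(1)$ of $\operatorname{supp}\pi$. There are thus sets $\Gamma_0\subseteq[n]$ with

$$|\Gamma_0|=n-o(n)\qquad\text{and}\qquad\max_{i,j\in\Gamma_0}|E'_{ij}|=o(1).\tag{8}$$

The matrix $E'$ has bounded entries and satisfies (7). Its diagonal entries are all equal, so they are $o(1)$ by (8).

**Step 2: The polynomial has degree at most $L$.** Let $\mathcal V$ be the span of the functions $\|w\|^{2s}P(w)$, where $P$ is homogeneous and harmonic and $s+\deg P\le L$. Decomposing powers of $\langle z,w\rangle$ into harmonic polynomials shows that $\mathcal V$ contains $w\mapsto\|z-w\|^{2j}$ for every $z$ and every $j\le L$.

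Suppose that $L':=\deg q>L$. The range of the integral operator with kernel $q(\|z-w\|^2)$ contains $q(\|w\|^2)$ and is closed under derivatives. It therefore contains

$$g_s(w):=\operatorname{Re}\,(\partial_1+\mathrm i\partial_2)^sq(\|w\|^2)=2^sq^{(s)}(\|w\|^2)\operatorname{Re}\,(w_1+\mathrm iw_2)^s,\qquad0\le s\le L'.$$

These functions have distinct harmonic degrees, and the leading term of each lies outside $\mathcal V$. Hence they are linearly independent modulo $\mathcal V$.

Let $h_s$ be a continuous preimage of $g_s$ under the operator. Identify functions with their vectors of values at $x_1,\dots,x_n$, and use the inner product $n^{-1}\sum_iu_iv_i$. By (8), the vector $n^{-1}Eh_s$ is within $o(1)$ of $g_s$. For large $n$, these $L'+1$ vectors and a basis of $\mathcal V$ are therefore linearly independent, since their Gram matrix has a nonsingular limit. But they all lie in the sum of $\mathcal V$ and the column space of $Y$. This gives $L'+1\le D+2$, a contradiction.

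**Step 3: Each column is nearly a polynomial.** Fix points $z_1,\dots,z_m$ in the interior of $U$, with $m=\dim\mathcal V$, at which interpolation in $\mathcal V$ is unique. Choose indices $i_s\in\Gamma_0$ with $x_{i_s}\to z_s$. Let $c_1,\dots,c_m\in\mathcal V$ be the Lagrange basis for the points $x_{i_s}$. These polynomials have bounded coefficients and sum to $1$. Writing $\mathbf e_j$ for the coordinate vectors of $\mathbb{R}^n$, define

$$v_j:=\mathbf e_j-\sum_sc_s(x_j)\mathbf e_{i_s},\qquad P_j(z):=\sum_sc_s(z)E'_{i_sj}.$$

Each $v_j$ is orthogonal to $\mathcal V$, and in particular its entries sum to zero. By Step 2, the columns of $(\phi+\eta q)(X)$ lie in $\mathcal V$. Setting $u_j:=\sum_\ell(v_j)_\ell\,y_\ell$, we obtain

$$v_i^\top E'v_j=\eta^{-1}v_i^\top Yv_j=-2\eta^{-1}\langle u_i,u_j\rangle.$$

Cauchy–Schwarz gives

$$|v_i^\top E'v_j|^2\le|v_i^\top E'v_i|\,|v_j^\top E'v_j|.\tag{9}$$

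Call a sequence of sets $\Gamma\supseteq\Gamma_0$ *good* if $\max_{i\in\Gamma}\sup_U|P_i|=o(1)$. By (8), $\Gamma_0$ is good.

Let $i$ belong to a good set. The entries $E'_{ii}$, $E'_{i_si}=P_i(x_{i_s})$, and $E'_{i_si_{s'}}$ are all $o(1)$, so $v_i^\top E'v_i=o(1)$. Since $v_j^\top E'v_j$ is bounded, (9) gives $v_i^\top E'v_j=o(1)$ for every $j$. Expanding this product yields

$$E'_{ij}=P_j(x_i)+o(1)\qquad\text{uniformly over }i\in\Gamma\text{ and }j\in[n].\tag{10}$$

In particular, $E'=o(1)$ on $\Gamma\times\Gamma$.

**Step 4: Every index is good.** Let $\Gamma$ be good, and let $j$ be supported outside $[n]\setminus\Gamma$. By (7) and (10), every ball of radius $r$ centered in $B_j$ contains a point where $P_j\le o(1)$ and a point where $P_j\ge-o(1)$. It thus contains a point where $|P_j|=o(1)$. Equivalence of norms on polynomials of degree at most $2L$ gives

$$\sup_{B_j}|P_j|\le o(1)+C_1r\sup_{B_j}|P_j|,$$

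where $C_1$ depends only on $L$ and $d$. Choosing $r\le1/(2C_1)$, we get $\sup_{B_j}|P_j|=o(1)$, and hence $\sup_U|P_j|=o(1)$, uniformly in $j$.

Adding all such indices to $\Gamma$ therefore gives another good set. By Lemma B.2, this multiplies the size of the complement by at most $n^{-\varepsilon/2}$. After $\lceil2/\varepsilon\rceil$ rounds, a number independent of $n$, the complement is empty. Thus $\max_{i,j}|E'_{ij}|=o(1)$.

The polynomial $\phi+\eta q$ has degree at most $L$ and approximates $Y$ with error $o(\eta)$. This contradicts the definition of $\eta$. ∎

### B.3 Proof of Lemma 4.4

Call a comparison on three distinct indices *tight* if its two distances differ by at most $\theta$. Given the other two points, a random endpoint makes a comparison tight with probability at most $C\theta$. Given the endpoints $z$ and $w$, a random center does so with probability at most $C\theta K(z,w)$, where now $K(z,w):=1/(\|z-w\|+\theta)$. Since $d\ge2$, we have $\|K\|_{L^2(\mu^2)}^2\le C\log n$. With high probability, there are no exact ties and all distances exceed $2\theta$.

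**Tight comparisons form small trees.** If two tight comparisons with different centers use the same three indices, the triangle is equilateral up to $2\theta$. Given two vertices, the third then lies in the intersection of two shells, which has measure $O(\theta^2)$. Since $n^3\theta^2\to0$, with high probability this does not occur, and we may regard tight comparisons as the edges of a 3-uniform hypergraph.

Consider a shortest cycle in this hypergraph, with $m\ge2$ edges. It has $m$ vertices shared by consecutive edges and one private vertex in each edge. Integrating over the private vertices first, the probability of a given cycle is at most

$$(C\theta)^m\,\mathbb E\prod_{s=1}^mK(z_s,z_{s+1})\le\big(C\theta\|K\|_{L^2}\big)^m,$$

where the $z_s$ are independent draws from $\mu$ and $z_{m+1}=z_1$. The last step bounds the trace of the $m$-th power of the integral operator by the $m$-th power of its Hilbert–Schmidt norm. The expected number of such cycles is at most $\sum_{m\ge2}(Cn^{-\varepsilon}\sqrt{\log n})^m=o(1)$.

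In a component without cycles, the edges can be ordered so that each edge after the first shares exactly one vertex with the earlier edges. Each edge then has a new endpoint. The expected number of such ordered families of $m$ edges is $O_m(n^{2m+1}\theta^m)=O_m(n^{1-\varepsilon m})$. Fix an integer $m_0>1/\varepsilon$. With high probability, every component has fewer than $m_0$ edges.

**Widening the gaps.** Put $\zeta:=8^{-m_0-1}\theta$, and process each component in the order above. At the $s$-th edge, move a new endpoint by $8^s\zeta$ directly toward or away from the current position of the center. Choose the direction that reinforces the original comparison.

Earlier moves changed the gap of this comparison by at most $2\cdot8^{s-1}\zeta$, and later moves do not involve its vertices. It therefore ends with the correct sign and a gap of at least $\zeta$. No point moves by more than $\theta/8$, so every other comparison keeps its sign and a gap of at least $\theta/2$. The lemma follows with $c_\varepsilon=8^{-m_0-1}$. ∎

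### B.4 Proof of Theorem 4.2

**Upper bound.** Put $\delta:=n^{-2+\varepsilon/2}$, and let $\phi(t)=\sum_{j=0}^L\phi_jt^j$ be given by Proposition 4.3 with error $\delta$, where $L=D+1$. The diagonal entries give $|\phi_0|\le\delta$.

As in Step 3 of that proof, take items $x_{i_s}$ close to fixed interpolation points for $\mathcal V$, with Lagrange basis $c_s$. Set $G(z):=\sum_sc_s(z)y_{i_s}$. Since $\sum_sc_s=1$, the function $\langle G(z),G(w)\rangle$ differs from

$$-\tfrac12\sum_{s,s'}c_s(z)c_{s'}(w)Y_{i_si_{s'}}$$

only by terms that depend on a single variable. Interpolation reproduces $\phi(\|z-w\|^2)$ in each variable. The displayed sum therefore equals $-\frac12\phi(\|z-w\|^2)$ plus a polynomial with coefficients $O(\delta)$.

Thus Lemma 3.2 applies with $J=L+1\ge k+2$, with $\Psi(h)=-\frac12\phi(\|h\|^2)$, and with error $O(\delta)$. Writing $\phi_J:=0$, we have

$$\|\partial_1^jG(0)\|^2=\tfrac12(-1)^{j+1}(2j)!\,\phi_j+O(\delta)\qquad\text{for }1\le j\le J.$$

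In particular, $b_1=\Theta(1)$ and $b_J=O(\delta)$. Lemma 3.2(b) gives $b_2=O(\delta^{1/k})$. Convexity of (3) then gives $b_j\le C\max\{b_2,b_J\}=O(\delta^{1/k})$ for $2\le j\le J$.

Hence $\phi_j=O(\delta^{1/k})$ for every $j\ne1$, and $\max_{i,j}|Y_{ij}-\phi_1X_{ij}|=O(\delta^{1/k})$. Since $\phi_1\ge1/2$, we obtain $\Delta_D(x)\le n^{-2/k+\varepsilon}$ for large $n$.

**Lower bound.** Apply Lemma 4.4 with $\varepsilon/2$ in place of $\varepsilon$. It gives a configuration $x'$ within $\theta=n^{-2-\varepsilon/2}$ of $x$ whose gaps are all at least $\zeta=c\theta$. Its points have norm at most $R$.

Suppose first that $k=1$. Multiplying the first coordinate of $x'$ by $1+\zeta/(4R)$ gives a second ordinal embedding. Take two pairs at distance close to $1$, one nearly parallel to $e_1$ and the other nearly parallel to $e_2$. The ratio of their stretches changes by a factor of at least $1+c\zeta$ between the two embeddings. One of the embeddings therefore has distortion at least $c\zeta$.

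Now suppose that $k\ge2$, so that $N_k\le D$. Apply Lemma 3.4 with $m=k$ and $\kappa=c\zeta^{1/(2k)}$, where $c$ is small enough that $2R\tau<\zeta$. Then $y_i:=H(x_i')$ is an ordinal embedding of $x$ in $\mathbb{R}^D$. By Lemma 3.4(b), pairs at distances close to $1/2$ and $1$ have stretches whose ratio is at least $1+c\kappa^2-O(\theta)$. Since $\theta=o(\kappa^2)$, the distortion is at least $c\kappa^2$.

In both cases, $\Delta_D(x)\ge c\,\theta^{1/k}\ge n^{-2/k-\varepsilon}$ for large $n$. ∎
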